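\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Exact phase transitions in Gaussian approximations over convex sets for independent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much dimension is gained by approximating only the maximum of a sum of $n$ random vectors, rather than the probabilities of all convex sets, when the $d$ coordinates are independent and have $m$ moments. For $2<m<4$ nothing is gained: the two worst-case Gaussian approximation errors have the same explicit limit throughout the phase transition. Without skewness this extends to $m<6$. With more moments, convex sets undergo transitions of their own. Skewness causes one at $d\asymp n$, where we find the exact limiting error. With six moments and no skewness, the approximation holds over all convex sets whenever $d=o(n^2)$, even for discrete data, and no lattice distribution allows more.
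\end{abstract}

\section{Introduction}
Let $\bm X_1,\dots,\bm X_n$ be i.i.d.\ random vectors in $\R^d$ with mean zero and covariance matrix $\mathbf I_d$, and let $\bm S_n=n^{-1/2}\sum_{i=1}^n\bm X_i$. Write $\gamma_d$ for the standard Gaussian measure and
\[
\rho_n(\mc A)=\sup_{A\in\mc A}|\P(\bm S_n\in A)-\gamma_d(A)|.
\]
Two classes of sets have received most of the attention. One is $\mc H=\{(-\infty,t]^d:t\in\R\}$, which describes the maximum of the coordinates. Here $\log d$ may grow like a power of $n$ if the tails are light \citep{cck}. The other is the class $\mc C$ of Borel convex sets, for which the known bounds need $d$ to be small relative to $n$; see \cite{bentkus}, \cite{fk} and \cite{ling}.

The contrast is weaker when the coordinates have only $m$ moments. Building on \cite{zw}, \cite{kp} show that the approximation over $\mc H$ can then fail at every Gaussian critical value once $d$ grows polynomially faster than $n^{m/2-1}$. Their example has independent coordinates. They observe that it limits the gain from using $\mc H$ in place of $\mc C$: for $m=3$, one can at best move from the rate $n^{2/7}$ of \cite{bentkus} to $n^{1/2}$.

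We ask what the gain actually is in the setting of that example, that is, for independent coordinates with $m$ moments. Put
\begin{equation}\label{eq:lambda}
\lambda_n=\frac{d}{n^{m/2-1}(2\log d)^{m/2}}.
\end{equation}
The answer has three parts.
\begin{enumerate}
\item \emph{With few moments there is no gain, not even in the constant.} Let $m<4$, let the $m$th absolute moments be at most $C$, and let $\lambda_n\to\lambda$. Then the worst-case values of $\rho_n(\mc H)$ and $\rho_n(\mc C)$ both converge to $1-e^{-(C-1)\lambda}$. If the third moments vanish, the same holds for $4\le m<6$. For $m\le3$ the two errors are also of the same order for every $n$ and $d$.
\item \emph{Skewness causes a transition at $d\asymp n$.} Let $m\ge4$, let all third moments equal $\kappa$, and let $d/n\to D$. Then $\rho_n(\mc C)\to2\Phi(\vartheta|\kappa|\sqrt D/12)-1$. The constant $\vartheta\approx1.56$ is the length of the projection of the third Hermite polynomial onto the cone of convex functions.
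\item \emph{Without skewness, $d$ can far exceed $n$.} With six moments, $\rho_n(\mc C)\to0$ whenever $d=o(n^2)$. For lattice distributions this condition is also necessary, however many moments they share with the Gaussian. For instance, a normalized sum of $n$ random sign vectors is asymptotically Gaussian over convex sets if and only if $n/\sqrt d\to\infty$.
\end{enumerate}

The closest result that we know is Theorem~1.5 of \cite{zhilova}. For independent coordinates with bounded fourth moments, it gives $\rho_n(\mc C)\lesssim\sqrt{d/n}$, together with an example attaining this order. The location of the transition in the second item is therefore known, and our contribution there is the limit. For $m<4$, her theorem and a truncation give a bound of order $(d/n^{m/2-1})^{1/2}$. This identifies the exponent in the first item, but it is not the right rate, and it diverges in the range where the transition takes place. Her bound does not reach the range $d\ge n$ of the third item.

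For a fixed distribution with a density of finite entropy, the entropic expansions of \cite{bcg} yield total variation bounds by tensorization. The scales $n^{m/2-1}$, $n$ and $n^2$ are already visible there. That route is closed for discrete data, whose total variation distance from $\gamma_d$ is one, and it gives no uniformity over a moment class.

Two tools make the results possible. Lemma~\ref{lem:sandwich} shows that, under a conditional second moment condition, noise of size $\sigma$ per coordinate can be removed at the cost $\sigma d^{1/4}$. Bounding the noise by its Euclidean norm would cost $\sigma d^{3/4}$. Lemma~\ref{lem:np} is an asymptotic Neyman--Pearson lemma for convex sets. The proofs are collected in the Appendix.

\section{The phase transitions over convex sets}\label{sec:results}
Throughout, $d\ge2$, $m\in(2,\infty)$ and $C\in(1,\infty)$. Limits are taken as $n\to\infty$ with $d=d(n)$. Let $\Q(m,C)$ be the class of product distributions $P=P_1\otimes\dots\otimes P_d$ for $\bm X_1$ such that every $P_j$ has mean zero, variance one and $m$th absolute moment at most $C$. Let $\kappa_j$ be the third moment of $P_j$ if $m\ge3$, and set $\kappa_j=0$ if $m<3$. Let $\Q_0(m,C)$ be the subclass on which all $\kappa_j$ vanish. Besides $\lambda_n$ from \eqref{eq:lambda}, we use
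\[
s_n=\Big(\frac1n\sum_{j=1}^d\kappa_j^2\Big)^{1/2}\qquad\text{and}\qquad\eta_n=\frac{d^{1/4}}{\sqrt n}.
\]
These three quantities account for heavy tails, skewness and discreteness.

\begin{theorem}\label{thm:bound}
There is a $K$ depending only on $m$ and $C$ such that, for all $n$, $d$ and $P\in\Q(m,C)$,
\begin{equation}\label{eq:upper}
\rho_n(\mc C)\le K(\lambda_n+s_n+\eta_n).
\end{equation}
Moreover,
\begin{equation}\label{eq:lower}
\sup_{P\in\Q(m,C)}\rho_n(\mc H)\ge K^{-1}\min(1,\lambda_n).
\end{equation}
In particular, if $m\le3$, the suprema of $\rho_n(\mc H)$ and $\rho_n(\mc C)$ over $\Q(m,C)$ are both of exact order $\min(1,\lambda_n)$.
\end{theorem}

Each term in \eqref{eq:upper} corresponds to a phase transition. The first transition is shared by $\mc H$ and $\mc C$. For $\alpha\in(0,1)$, let $c_d(\alpha)=\Phi^{-1}((1-\alpha)^{1/d})$ be the Gaussian critical value of the maximum, and let $\mc C_\alpha=\{A\in\mc C:\gamma_d(A)\ge1-\alpha\}$.

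\begin{theorem}\label{thm:tails}
Let either $m\in(2,4)$ and $\Q=\Q(m,C)$, or $m\in[4,6)$ and $\Q=\Q_0(m,C)$. If $\lambda_n\to\lambda\in[0,\infty]$, then
\begin{equation}\label{eq:profile}
\lim_{n\to\infty}\sup_{P\in\Q}\rho_n(\mc H)=\lim_{n\to\infty}\sup_{P\in\Q}\rho_n(\mc C)=1-e^{-(C-1)\lambda}.
\end{equation}
Furthermore, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:size}
\begin{split}
\lim_{n\to\infty}\sup_{P\in\Q}\P\Big(\max_{j\le d}S_{nj}>c_d(\alpha)\Big)
&=\lim_{n\to\infty}\sup_{P\in\Q}\sup_{A\in\mc C_\alpha}\P(\bm S_n\notin A)\\
&=1-(1-\alpha)e^{-(C-1)\lambda}.
\end{split}
\end{equation}
\end{theorem}

To describe the second transition, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma_1)$. Let $\Pi$ be the projection onto the closed cone of convex functions in this space, and set
\[
h(y)=y^3-3y,\qquad\vartheta=\|\Pi h\|.
\]
One has $0<\vartheta<\sqrt6$. Remark~\ref{rem:theta} gives $\Pi h$ explicitly, and numerically $\vartheta\approx1.56$.

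\begin{theorem}\label{thm:skew}
Suppose that $\lambda_n\to0$ and $d=o(n^2)$, as is the case if $m\ge4$ and $d=O(n)$. Along every sequence of distributions in $\Q(m,C)$ with $s_n\to s\in[0,\infty]$,
\[
\rho_n(\mc C)\to2\Phi(\vartheta s/12)-1.
\]
\end{theorem}

The last transition concerns distributions without skewness.

\begin{theorem}\label{thm:lattice}
Let all $P_j$ equal a fixed distribution with mean zero, variance one and finite fourth moment that is supported on a translate of $a\mathbb Z$, where $a>0$. If $d/n^2\to D\in(0,\infty]$, then
\begin{equation}\label{eq:lattice}
\liminf_{n\to\infty}\rho_n(\mc C)\ge2\Phi\Big(\frac{a^2\sqrt D}{12\sqrt2}\Big)-1.
\end{equation}
For $m\ge6$, one has $\sup_{P\in\Q_0(m,C)}\rho_n(\mc C)\to0$ if and only if $d=o(n^2)$.
\end{theorem}

We do not determine the exact limit in \eqref{eq:lattice} for finite $D$. The thresholds, however, are exact. The worst-case value of $\rho_n(\mc C)$ tends to zero if and only if $d=o(d_n^*)$, where $d_n^*$ is as follows.
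\begin{center}
\begin{tabular}{lll}
\hline
Class & Moments & $d_n^*$\\
\hline
$\Q(m,C)$ & $2<m<4$ & $n^{m/2-1}(\log n)^{m/2}$\\
$\Q(m,C)$ & $m\ge4$ & $n$\\
$\Q_0(m,C)$ & $4\le m<6$ & $n^{m/2-1}(\log n)^{m/2}$\\
$\Q_0(m,C)$ & $m\ge6$ & $n^2$\\
\hline
\end{tabular}
\end{center}
For necessity in the second row, apply Theorem~\ref{thm:skew} to the first $\min(d,n)$ coordinates and a slightly skewed two-point distribution. For $m\ge4$, Theorem~2.2 of \cite{kp} gives $\rho_n(\mc H)\to0$ when $d\le n^{m/2-1-\eps}$ for some $\eps>0$. Restricting attention to $\mc H$ thus gains a power of $n$ when $m>4$, or when $m>6$ in the absence of skewness, and not otherwise.

\section{Consequences for high-dimensional hypothesis testing}\label{sec:testing}
Suppose that one observes $\bm\mu+\bm X_i$, $i=1,\dots,n$, and tests $\bm\mu=\bm0_d$. A test with acceptance region $A\in\mc C_\alpha$ rejects when $\sqrt n\bm\mu+\bm S_n\notin A$. This covers the max test, the tests based on any norm, and combinations that reject when one of several such tests does. Against unrestricted alternatives, it also covers every admissible level $\alpha$ test in the Gaussian location model \citep{birnbaum}.

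It is tempting to regard the max test as the one for which Gaussian critical values are safest in high dimensions. In the setting of Theorem~\ref{thm:tails}, the opposite is true. By \eqref{eq:size}, the max test has the \emph{largest} asymptotic worst-case size among all these tests, at every level and at every point of the transition. Whenever it keeps its level over the moment class, so do all the others. Since $\mc C$ is invariant under translations, their whole power functions then agree asymptotically with the Gaussian ones.

With more moments, skewness becomes the obstacle. For centered exponential coordinates and $d=n$, the max test has the correct asymptotic size. Yet Theorem~\ref{thm:skew}, with $s=2$, shows that the largest error over convex acceptance regions tends to about $0.205$. Symmetric coordinates, such as differences of two independent and identically distributed measurements, avoid this obstacle. Six moments then justify Gaussian critical values for all of these tests as long as $d=o(n^2)$.

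\begin{remark}
Preimages of convex sets under linear maps are convex. Hence \eqref{eq:upper} also bounds the error of approximating $\mathbf B\bm S_n$ by $\mathsf N(\bm0,\mathbf B\mathbf B')$, for any matrix $\mathbf B$ with $d$ columns.

Independence cannot be replaced by uncorrelatedness, as the following variant of an example in \cite{cd} shows. Let $\bm u=d^{-1/2}(1,\dots,1)'$ and $\bm X_1=\xi\bm u+(\mathbf I_d-\bm u\bm u')\bm Z$. Here $\bm Z\sim\gamma_d$, and $\xi$ is independent of $\bm Z$, equals $\pm\sqrt n$ with probability $1/(2n)$ each, and is zero otherwise. The coordinates have bounded $m$th moments if $d\ge n^{1-2/m}$. However, $\P(\bm u'\bm S_n=0)\ge1/4$ for $n\ge2$. So convex sets can fail well before $n^{m/2-1}$ when the coordinates are dependent.
\end{remark}

\section{Appendix}
Put $\nu=m/2-1$ and $\eps_n=n^{-1}+n^{-\nu}$. Let $\phi$ be the standard normal density. The constants $K$ and $n_0$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $m$, $C$ and parameters declared to be fixed.

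We write $\Delta(\cdot,\cdot)$ for the supremum distance over $\mc C$ and $\TV(\cdot,\cdot)$ for that over all Borel sets, identifying random vectors with their laws. We repeatedly use the Hellinger bound
\begin{equation}\label{eq:hell}
\TV\Big(\bigotimes_jp_j,\bigotimes_jq_j\Big)^2\le\sum_j\int(\sqrt{p_j}-\sqrt{q_j})^2 .
\end{equation}

\subsection{The distributions used in the lower bounds}\label{sec:dist}
Fix $b\in(0,C-1)$. For $x\ge1$ define
\[
p=\frac b{(x\sqrt n)^m},\qquad w=np,\qquad\mu=\frac{px\sqrt n}{1-p},\qquad v^2=\frac{1-wx^2}{1-p}-\mu^2.
\]
Since $wx^2\le bn^{-\nu}$, we have for $n\ge n_0$ and all $x\ge1$ that
\begin{equation}\label{eq:family}
\sqrt n\mu\le2wx<1\qquad\text{and}\qquad|v-1|\le Kwx^2\le1/4.
\end{equation}
Let $R$ be a random sign. Let $P^{x,b}$ be the law of a variable that equals $x\sqrt n$ with probability $p$, which we call a jump, and equals $vR-\mu$ otherwise. This law has mean zero and variance one. Its $m$th absolute moment is at most $b+(v+\mu)^m$, which is at most $C$ for $n\ge n_0$.

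For $m\ge4$ we also need a version without skewness. Replace $R$ by the two-point variable with mean zero, variance one and third moment $\zeta$, where
\[
b(x\sqrt n)^{3-m}+(1-p)(v^3\zeta-3\mu v^2-\mu^3)=0.
\]
Then $\zeta\to0$ uniformly in $x$, and the atoms $(\zeta\pm\sqrt{\zeta^2+4})/2$ of $R$ tend to $\pm1$. The resulting law $P_0^{x,b}$ has third moment zero and satisfies the same moment conditions for $n\ge n_0$.

\subsection{A smoothing inequality}
For $A\in\mc C$ and $r>0$, define the convex sets
\[
A^r=\{\bm x:\dist(\bm x,A)\le r\},\qquad A^{-r}=\{\bm x:\dist(\bm x,A^c)>r\}.
\]
Say that a probability measure $Q$ has \emph{modulus} $\omega$ if $Q(A^r\setminus A)$ and $Q(A\setminus A^{-r})$ are at most $\omega(r)$ for all such $A$ and $r$, and $\omega(ur)\le u\omega(r)$ for $u\ge1$. By Theorem~4 of \cite{ball}, every convex set has Gaussian surface area at most $4d^{1/4}$. Integrating over parallel sets shows that $\gamma_d$ has modulus $4d^{1/4}r$.

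\begin{lemma}\label{lem:sandwich}
Let $Q$ have modulus $\omega$, and let $\sigma>0$. Let $\bm M,\bm W,\bm Y$ be random vectors such that, in the positive semidefinite order,
\begin{align*}
\E[(\bm Y-\bm W)(\bm Y-\bm W)'\mid\bm W]&\preceq\sigma^2\mathbf I_d\quad\text{almost surely},\\
\E[(\bm W-\bm M)(\bm W-\bm M)'\mid\bm M]&\preceq\sigma^2\mathbf I_d\quad\text{with probability at least }1-\beta.
\end{align*}
Then $\Delta(\bm W,Q)\le5\omega(\sigma)+2\Delta(\bm Y,Q)+\Delta(\bm M,Q)+\beta$.
\end{lemma}

\begin{proof}
Let $V$ be independent of everything else, with $\P(V\ge u)=u^{-2}$ for $u\ge1$. Then $\E V=2$, $\P(V\ge2)=1/4$ and $\E[V\mathbf 1\{V\ge2\}]=1$.

Let $A\in\mc C$ be nonempty. If $\dist(\bm x,A)=r>0$, there is a unit vector $\bm u$ with $\bm u'(\bm a-\bm x)\ge r$ for all $\bm a\in A$. Outside an event of probability $\beta$, Chebyshev's inequality therefore gives
\[
\P(\bm W\in A\mid\bm M)\le\min\{1,\sigma^2/\dist(\bm M,A)^2\}=\P(\bm M\in A^{\sigma V}\mid\bm M).
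\]
Taking expectations, we obtain for all $A\in\mc C$ that
\begin{equation}\label{eq:oneside}
\P(\bm W\in A)\le Q(A)+\Delta_+,\qquad\Delta_+=2\omega(\sigma)+\Delta(\bm M,Q)+\beta.
\end{equation}

Now let $B=A^{-2\sigma}$. Conditioning on $\bm W$, the same argument gives $\P(\bm Y\in B)\le\P(\bm W\in B^{\sigma V})$. If $V<2$, then $B^{\sigma V}\subseteq A$. If $V\ge2$, we use $B^{\sigma V}\subseteq A^{\sigma V}$ and apply \eqref{eq:oneside} to $A^{\sigma V}$. Hence
\[
Q(A)-2\omega(\sigma)-\Delta(\bm Y,Q)\le\P(\bm Y\in B)\le\tfrac34\P(\bm W\in A)+\tfrac14\{Q(A)+\Delta_+\}+\omega(\sigma).
\]
Thus $Q(A)-\P(\bm W\in A)\le4\omega(\sigma)+\frac43\Delta(\bm Y,Q)+\frac13\Delta_+$. Together with \eqref{eq:oneside}, this proves the lemma.
\end{proof}

\subsection{A local expansion for one coordinate}
We smooth with a kernel whose Fourier transform has compact support, a classical device \citep{br}. Fix a symmetric Schwartz probability density $k$ with variance one whose characteristic function vanishes outside some interval $[-T,T]$. For example, square the Fourier transform of a nonzero even real function in $C_c^\infty(\R)$, normalize and rescale. Put $y_n=\sqrt{10\log n}$ and $t_j=\kappa_j/(6\sqrt n)$.

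\begin{lemma}\label{lem:local}
There is a $K_0$ depending only on $m$ and $C$ such that the following holds for $n\ge n_0$ and $\sigma=K_0/\sqrt n$. Let $\sqrt nW$ be a sum of $n$ or $n-1$ independent variables distributed as $P_j$ conditioned on $[-\sqrt n,\sqrt n]$. Let $U$ be independent of $W$ with density $k$, and set
\[
Y=W+\sigma U,\qquad M=(1-\sigma^2)Y.
\]
Then $\P(|Y|>y_n)\le Kn^{-4}$. Moreover, if $f$ is the density of $Y$ or that of $M$, then for $|y|\le y_n$,
\begin{align}
|f(y)/\phi(y)-1-t_jh(y)|&\le K\eps_ne^{3|y|},\label{eq:dens}\\
|\E[W-M\mid Y=y]|&\le K\sigma^2(|t_j|+\eps_n)e^{3|y|},\label{eq:bias}\\
\operatorname{Var}(W\mid Y=y)&\le2\sigma^2.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Write $t=t_j$, so that $t^2\le K/n$. Let $\xi$ be one summand of $W$, so that $|\xi|\le1$. The bound on the $m$th moment gives
\[
|n\E\xi|+|n\E\xi^2-1|+|n\E\xi^3-6t|+n\E\xi^4\le K\eps_n.
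\]
Here we bound $|\xi|^r$ by $|\xi|^m$ when $r>m$.

Consider the rectangle $\{z\in\mathbb C:|\operatorname{Re}z|\le y_n+1,\ |\operatorname{Im}z|\le\log n\}$. On it, $g(z)=(1+|z|)^6e^{|\operatorname{Re}z|}$ is uniformly $n^{o(1)}$. Taylor's formula gives
\[
\E e^{z\xi}=1+n^{-1}\{z^2/2+tz^3+O(\eps_ng(z))\}.
\]
Raising this to the power $n$ or $n-1$, we find that on the rectangle
\begin{equation}\label{eq:mgf}
\Psi(z):=e^{-z^2/2}\,\E e^{zW}=1+tz^3+O(\eps_ng(z)).
\end{equation}
Chernoff's bound with $z=\pm(y_n-1)$ yields $\P(|W|>y_n-1)\le n^{-4}$. Also $\P(\sigma|U|>1)\le\sigma^8\E U^8$. This proves the tail bound.

The variable $\sqrt n\xi$ has variance $1+o(1)$ and a bounded moment of order $\min(m,3)>2$. Hence there is a $u_0>0$, depending only on $m$ and $C$, such that $|\E e^{iu\sqrt n\xi}|\le1-u^2/3$ for $|u|\le u_0$. It follows that
\begin{equation}\label{eq:decay}
|\E e^{iuW}|\le e^{-u^2/4}\qquad\text{for }|u|\le u_0\sqrt n.
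\end{equation}
Take $K_0=T/u_0$.

For $l=0,1,2$, let $k_l(u)=u^lk(u)$ and $f_l(y)=\sigma^{-1}\E k_l((y-W)/\sigma)$. Then $f_0$ is the density of $Y$, and $\E[U^l\mid Y=y]=f_l(y)/f_0(y)$. By Fourier inversion,
\[
f_l(y)=\frac1{2\pi}\int e^{-iuy}\,\E[e^{iuW}]\,\E[U^le^{i\sigma uU}]\,du.
\]
The last factor is bounded by one and vanishes for $|u|>u_0\sqrt n$. By \eqref{eq:decay}, the range $|u|>\log n$ contributes $O(n^{-10})$. On the remaining range we replace the last factor by $T_l(iu)$, where
\[
T_l(z)=\sum_{r=0}^{20}\E[U^{l+r}]\frac{(\sigma z)^r}{r!}.
\]
This costs another $O(n^{-10})$.

The integrand is now the entire function $e^{-zy+z^2/2}\Psi(z)T_l(z)$ evaluated at $z=iu$. For $|y|\le y_n+1$, move the segment of integration to $\operatorname{Re}z=y$. On the two horizontal segments the integrand is $O(e^{-(\log n)^2/2})$. Since $\phi(y)\ge n^{-6}$, we obtain
\[
\frac{f_l(y)}{\phi(y)}=\int_{-\log n}^{\log n}\Psi(y+iu)T_l(y+iu)\phi(u)\,du+O(n^{-4}).
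\]
On the rectangle, $T_0(z)$ and $T_2(z)$ are $1+O(\sigma^2|z|^2)$, and $T_1(z)=\sigma z+O(\sigma^3|z|^3)$. Furthermore, $\sigma^2\le K\eps_n$, $\int(y+iu)\phi(u)\,du=y$ and $\int(y+iu)^3\phi(u)\,du=h(y)$. Inserting \eqref{eq:mgf} gives
\begin{align*}
f_0(y)/\phi(y)&=1+th(y)+O(\eps_ne^{2|y|}),\\
f_1(y)/\phi(y)&=\sigma y+O(\sigma(|t|+\eps_n)e^{2|y|}),\\
f_2(y)/\phi(y)&=1+O((|t|+\eps_n)e^{2|y|}).
\end{align*}
Note that $(|t|+\eps_n)e^{3y_n}\to0$ and $W-M=\sigma^2Y-\sigma U$. Dividing the last two lines by the first proves \eqref{eq:bias} and \eqref{eq:var}.

The first line gives \eqref{eq:dens} for $Y$. With $c=1-\sigma^2$, the density of $M$ is $f_0(y/c)/c$. For $|y|\le y_n$ we have $|y/c|\le y_n+1$ and
\[
\frac{\phi(y/c)}{c\,\phi(y)}=1+O(\sigma^2(1+y^2)),\qquad h(y/c)=h(y)+O(\sigma^2(1+|y|^3)).
\]
So \eqref{eq:dens} holds for $M$ as well.
\end{proof}

\subsection{Approximation in the absence of very large entries}
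Let $h_n=h\mathbf 1_{[-y_n,y_n]}$ and $q_j=(1+t_jh_n)\phi$. For $n\ge n_0$, each $q_j$ is a probability density between $\phi/2$ and $2\phi$. Let $Q_n$ be the product measure with these marginals.

Call an entry $X_{ij}$ \emph{large} if $|X_{ij}|>\sqrt n$. For $x\ge1$, let $E_x$ be the event that $|X_{ij}|\le x\sqrt n$ for all $i,j$, and that for each $j$ at most one of $X_{1j},\dots,X_{nj}$ is large.

\begin{lemma}\label{lem:main}
Fix $L>0$. Let $n\ge n_0$, $P\in\Q(m,C)$, $d\le n^2$ and $s_n+\sqrt d\eps_n\le L$. For $x\ge1$ and $\delta\in(0,1]$, let $\bm S_n^x$ have the conditional law of $\bm S_n$ given $E_x$, and put
\[
\chi_n=\big(d\,n^{-\nu(1+\delta)}e^{\delta(1+\delta)x^2/2}\big)^{1/2}.
\]
Then
\begin{align}
\Delta(\bm S_n^x,\gamma_d)&\le K(\sqrt d\eps_n+s_n+\eta_n+\chi_n),\label{eq:main1}\\
\Delta(\bm S_n^x,Q_n)&\le K(\sqrt d\eps_n+\eta_n^{1/2}+\chi_n).\label{eq:main2}
\end{align}
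\end{lemma}

\begin{proof}
\emph{Step 1: the entries that are not large.} Let $(W_j,Y_j,M_j)$, $j=1,\dots,d$, be independent triples as in Lemma~\ref{lem:local}. Let $f$ be the density of $Y_j$ or $M_j$. By \eqref{eq:dens} and the tail bound,
\[
\int(\sqrt f-\sqrt{q_j})^2\le\int_{-y_n}^{y_n}\frac{(f-q_j)^2}{q_j}+Kn^{-4}\le K\eps_n^2.
\]
Also $\int(\sqrt{q_j}-\sqrt\phi)^2\le6t_j^2$. So \eqref{eq:hell} gives
\[
\TV(\bm Y,Q_n)+\TV(\bm M,Q_n)\le K\sqrt d\eps_n,\qquad\TV(Q_n,\gamma_d)\le s_n.
\]

Outside an event of probability $\beta\le Kdn^{-4}\le K\sqrt d\eps_n$, all $|Y_j|$ are at most $y_n$. Condition on such a value of $\bm Y$, or equivalently of $\bm M$. The coordinates of $\bm W-\bm M$ are then independent, with variances at most $2\sigma^2$. By \eqref{eq:bias}, the squared Euclidean norm of their mean is at most
\[
K\sigma^4e^{6y_n}(s_n^2+d\eps_n^2)\le\sigma^2
\]
for $n\ge n_0$. Thus Lemma~\ref{lem:sandwich} applies with $\sqrt3\sigma$ in place of $\sigma$.

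The measure $\gamma_d$ has modulus $4d^{1/4}r$. Since $\int(dQ_n/d\gamma_d)^2\,d\gamma_d\le\prod_j(1+6t_j^2)\le e^{L^2}$, the Cauchy--Schwarz inequality shows that $Q_n$ has modulus $K(d^{1/4}r)^{1/2}$. Consequently $\bm W$ satisfies \eqref{eq:main1} and \eqref{eq:main2} without the term $\chi_n$.

\emph{Step 2: the large entries.} Let $Q$ be either $\gamma_d$ or $Q_n$. Let $\sqrt nJ_j$ be the sum of the large entries in coordinate $j$. On $E_x$, condition on the positions and values of all large entries. Then $\bm S_n-\bm J$ is distributed as a vector $\bm W$ from Step~1. Since $\mc C$ is translation invariant, it remains to show that the convolution of $Q$ with the law of $\bm J$ given $E_x$ is within $K\chi_n$ of $Q$ in total variation.

Given $E_x$, the $J_j$ are independent with laws $(1-w_j)\delta_0+w_j\pi_j$. Here $\pi_j$ is a probability measure on $[-x,x]$, and $w_j\le2Cn^{-\nu}$. Let $q$ be the $j$th marginal density of $Q$. Its convolution with the law of $J_j$ is $\{1+w_j(\ell-1)\}q$, where
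\[
\ell(y)=\int\frac{q(y-z)}{q(y)}\,\pi_j(dz)\le4\int e^{yz-z^2/2}\,\pi_j(dz).
\]
For $u\ge-1$ we have $(\sqrt{1+u}-1)^2\le\min(|u|,u^2)\le|u|^{1+\delta}$. By Jensen's inequality, the $j$th term in \eqref{eq:hell} is therefore at most
\[
w_j^{1+\delta}\int(1+\ell^{1+\delta})q\le Kn^{-\nu(1+\delta)}e^{\delta(1+\delta)x^2/2}.
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{sec:proofbound}
\emph{Upper bound.} We may assume that $n\ge n_0$ and that $\lambda_n,s_n,\eta_n\le1$, since otherwise \eqref{eq:upper} is trivial. Then $d\le n^2$ and $\sqrt d\eps_n\le\eta_n^2+K\lambda_n$. Apply Lemma~\ref{lem:main} with $\delta=1$ and $x^2=1+\frac12\log d$. For this choice,
\begin{equation}\label{eq:choice}
\chi_n\le Kd^{3/4}n^{-\nu}\le K\lambda_n,\qquad
\P(E_x^c)\le Cdn^{-\nu}x^{-m}+C^2dn^{-2\nu}\le K\lambda_n.
\end{equation}
Now \eqref{eq:upper} follows from \eqref{eq:main1}.

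\emph{Lower bound.} If all entries are random signs, the maximum takes at most $n+1$ values, and so $\rho_n(\mc H)\ge1/(2n+2)$. We may thus assume $n\ge n_0$.

Let $R_n$ be a normalized sum of $n$ random signs. Hoeffding's inequality gives $\P(R_n>u)\le e^{-u^2/2}$ for $u\ge0$. Let all $P_j$ equal $P^{x,b}$ with $b=(C-1)/2$ and $x=x_0\sqrt{\log d}$. The constant $x_0$ is taken large enough that $x\ge3$ and $e^{-(x-2)^2/2}\le1/(2d)$ for all $d\ge2$.

Let $u\in[x-2,x-1]$. If the first coordinate has no jump, $S_{n1}$ is distributed as $vR_n-\sqrt n\mu$. By \eqref{eq:family}, this exceeds $u$ whenever $R_n>u+\tau$, where $\tau=Kwx^3$. With probability at least $w/2$ there is a jump. In that case $S_{n1}>u$ with conditional probability at least $1/2$, by \eqref{eq:family} and the symmetry of the remaining signs. Since
\[
\int_{x-2}^{x-1}\P(u<R_n\le u+\tau)\,du\le\tau e^{-(x-2)^2/2},
\]
we can choose $u$ so that the integrand is at most the right-hand side. Using $\P(R_n>u)\le1/4$, and enlarging $x_0$ if needed, we get
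\[
\P(S_{n1}>u)\ge\P(R_n>u)+\frac w8-Kwx^3e^{-(x-2)^2/2}\ge\P(R_n>u)+\frac w{10}.
\]
Because $\P(R_n\le u)^d\ge1/2$, it follows that
\[
\P(R_n\le u)^d-\P(S_{n1}\le u)^d\ge\tfrac12(1-e^{-dw/10}).
\]
For one of the two distributions, $\rho_n(\mc H)$ is at least half of this difference. Since $dw$ is a constant multiple of $\lambda_n$, this proves \eqref{eq:lower}.

Finally, if $m\le3$, then $s_n+\eta_n\le K\sqrt{d/n}\le K\lambda_n$. \qed

\subsection{Proof of Theorem~\ref{thm:tails}}
If $\lambda<\infty$, then $d\le n^{\nu+o(1)}$. In both cases of the theorem this implies that $s_n$, $\eta_n$ and $\sqrt d\eps_n$ tend to zero uniformly over $\Q$. The case $\lambda=0$ therefore follows from \eqref{eq:upper}. From now on let $\lambda>0$, so that $d\to\infty$, and fix $\delta\in(0,1)$.

\emph{Upper bounds.} These are trivial for $\lambda=\infty$. Otherwise $n^\nu=d^{1+o(1)}$. With $x=(1-\delta)\sqrt{2\log d}$ we have
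\[
\chi_n^2=d^{-\delta+\delta(1+\delta)(1-\delta)^2+o(1)}\to0.
\]
By \eqref{eq:main1}, uniformly over $P\in\Q$ and $A\in\mc C$,
\begin{equation}\label{eq:contam}
-o(1)\le\P(\bm S_n\in A)-\P(E_x)\gamma_d(A)\le1-\P(E_x)+o(1).
\end{equation}
Jensen's inequality gives
\[
\E\big[|X_{1j}|^m\mathbf 1\{|X_{1j}|\le\sqrt n\}\big]\ge\big(\E[X_{1j}^2\mathbf 1\{|X_{1j}|\le\sqrt n\}]\big)^{m/2}\ge(1-Cn^{-\nu})^{m/2}.
\]
Hence $\P(|X_{1j}|>x\sqrt n)\le(C-1+o(1))(x\sqrt n)^{-m}$. The probability that some coordinate has two large entries is at most $C^2dn^{-2\nu}\to0$. By independence of the $nd$ entries,
\[
\liminf_{n\to\infty}\inf_{P\in\Q}\P(E_x)\ge\exp\{-(C-1)\lambda(1-\delta)^{-m}\}.
\]
Insert this in \eqref{eq:contam} and let $\delta\to0$. This gives the upper bounds in \eqref{eq:profile} and \eqref{eq:size}.

\emph{Lower bounds.} Fix $b\in(0,C-1)$ and let $x=(1+\delta)\sqrt{2\log d}$. Let all $P_j$ equal $P^{x,b}$ if $m<4$, and $P_0^{x,b}$ otherwise. For large $n$, the event $E_1$ is the event that there is no jump, and
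\[
\P(E_1)=(1-p)^{nd}\to\exp\{-b\lambda(1+\delta)^{-m}\}.
\]
On $E_1^c$, condition on the positions of the jumps and pick a coordinate $j$ that has one. By \eqref{eq:family}, $S_{nj}$ has conditional mean at least $x-1$ and conditional variance at most $2$. As $c_d(\alpha)\le\sqrt{2\log(d/\alpha)}$, Chebyshev's inequality shows that $S_{nj}>c_d(\alpha)$ with conditional probability tending to one.

If $\lambda<\infty$, apply \eqref{eq:main1} to $E_1$, with $\delta=1$ in that lemma. This gives $\P(\max_jS_{nj}\le c_d(\alpha)\mid E_1)\to1-\alpha$. If $\lambda=\infty$, then $\P(E_1)\to0$. In either case,
\[
\P\Big(\max_jS_{nj}\le c_d(\alpha)\Big)\to(1-\alpha)\exp\{-b\lambda(1+\delta)^{-m}\}.
\]
Letting $\delta\to0$ and $b\to C-1$ completes the proof of \eqref{eq:size}. It also shows that
\[
\liminf_{n\to\infty}\sup_{P\in\Q}\rho_n(\mc H)\ge(1-\alpha)(1-e^{-(C-1)\lambda}).
\]
Letting $\alpha\to0$ gives \eqref{eq:profile}. \qed

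\subsection{Proof of Theorem~\ref{thm:skew}}
The next lemma shows that, for local product perturbations of $\gamma_d$, no convex set does asymptotically better than the sublevel sets of additive convex functions. It rests on the log-concavity of the marginals of a convex set, which also underlies the convex influences of \cite{dns}.

\begin{lemma}\label{lem:np}
Let $t_1,\dots,t_d\ge0$ depend on $n$, with $\max_jt_j\to0$ and $\sum_jt_j^2\to\tau^2$, where $0\le\tau<\infty$. Let $f_n\to f$ in $L^2(\gamma_1)$, with $\langle f_n,1\rangle=0$ and $\|f_n\|_\infty\max_jt_j\to0$. Write $Q[f_n]$ for the product measure with marginal densities $(1+t_jf_n)\phi$. Then
\begin{align*}
\sup_{A\in\mc C}\{\gamma_d(A)-Q[f_n](A)\}&\to2\Phi(\tau\|\Pi f\|/2)-1,\\
\sup_{A\in\mc C}\{Q[f_n](A)-\gamma_d(A)\}&\to2\Phi(\tau\|\Pi(-f)\|/2)-1.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: local asymptotic normality.} Let $\bm Z\sim\gamma_d$. We have $\sum_jt_j(f_n-f)(Z_j)\to0$ in $L^2$ and $\sum_jt_j^2f_n(Z_j)^2\to\tau^2\|f\|^2$ in $L^1$. Expanding the logarithm gives
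\[
\log\frac{dQ[f_n]}{d\gamma_d}(\bm Z)=\sum_jt_jf(Z_j)-\frac{\tau^2\|f\|^2}2+o_{\P}(1).
\]
The same expansion holds for $Q[r]$ if $r$ is bounded and centered. By Lindeberg's theorem, the two likelihood ratios converge jointly in law to those of a Gaussian shift experiment. The limits have mean one, so the ratios are uniformly integrable. Therefore
\begin{equation}\label{eq:lan}
\TV(Q[f_n],Q[r])\to2\Phi(\tau\|f-r\|/2)-1.
\end{equation}
By Le Cam's third lemma \citep[Chapter~6]{vdv}, for centered $\psi\in L^2(\gamma_1)$ the law of $\sum_jt_j\psi(y_j)$ under $Q[f_n]$ converges to $\mathsf N(\tau^2\langle f,\psi\rangle,\tau^2\|\psi\|^2)$.

\emph{Step 2: lower bounds.} Let $\psi=\Pi(\pm f)$. The cone of convex functions contains all constants, so $\psi$ is centered. Also $\langle\pm f,\psi\rangle=\|\psi\|^2$. If $\tau\|\psi\|=0$, the lower bound is trivial. Otherwise, Step~1 shows that the convex sets
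\[
\Big\{\bm y:\sum_jt_j\psi(y_j)\le\pm\tau^2\|\psi\|^2/2\Big\}
\]
attain the two claimed limits.

\emph{Step 3: duality.} Consider the convex cone
\[
\mc D=\{a''/\phi:a\in C_c^\infty(\R),\ a\ge0\}.
\]
Its elements are bounded and centered. A function $g\in L^2(\gamma_1)$ satisfies $\langle g,r\rangle\ge0$ for all $r\in\mc D$ exactly when its distributional second derivative is nonnegative, that is, when it has a convex version. By the bipolar theorem, the polar of the cone of convex functions is the closure of $-\mc D$. The decomposition of \cite{moreau} states that the norm of the projection onto a closed convex cone equals the distance to its polar. Thus
\[
\|\Pi f\|=\inf_{r\in\mc D}\|f+r\|,\qquad\|\Pi(-f)\|=\inf_{r\in\mc D}\|f-r\|.
\]
In view of \eqref{eq:lan}, the upper bounds follow once we show that for each $r\in\mc D$, uniformly in $A\in\mc C$,
\begin{equation}\label{eq:mono}
Q[r](A)-o(1)\le\gamma_d(A)\le Q[-r](A)+o(1).
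\end{equation}

\emph{Step 4: proof of \eqref{eq:mono}.} Let $r=a''/\phi$, with $a$ supported in $(-L,L)$. For large $n$ and all $u\in[-1,1]$, the densities $(1+ut_jr)\phi$ are log-concave and lie between $\phi/2$ and $2\phi$. We may assume that $A$ has positive Lebesgue measure.

Fix $u$, and let $p=Q[ur](A)$ and $g_j(y)=Q[ur](A\mid y_j=y)$. Marginals of log-concave functions are log-concave \citep{prekopa}, so each $g_j$ is log-concave. With $e_j=g_j/p-1$,
\[
\frac{d}{du}Q[ur](A)=\sum_jt_j\langle g_j,r\rangle=p\sum_jt_j\langle e_j,r\rangle.
\]
The functions $g_j(y_j)-p$ are the projections of $\mathbf 1_A-p$ onto mutually orthogonal subspaces of $L^2(Q[ur])$. Bessel's inequality therefore gives $\sum_j\|e_j\|^2\le2/p$.

We claim that $\langle e_j,r\rangle\le K_r\|e_j\|^2$, where $K_r$ depends only on $r$. Suppose first that $e_j\ge-1/2$ on $[-L,L]$. Then $\log(1+e_j)$ is concave there, so $\int_{-L}^La''\log(1+e_j)\le0$. Since $|e_j-\log(1+e_j)|\le e_j^2$ on this interval, we get $\langle e_j,r\rangle\le\|r\|_\infty\|e_j\|^2$.

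Otherwise, the interval $\{e_j\ge-1/2\}$ misses a point of $[-L,L]$. Then $e_j<-1/2$ on $(-\infty,-L]$ or on $[L,\infty)$, so $\|e_j\|^2\ge\Phi(-L)/4$. The claim now follows from $\langle e_j,r\rangle\le\|e_j\|\|r\|$.

The derivative is thus at most $2K_r\max_jt_j$, which tends to zero. Integrating over $[0,1]$ and $[-1,0]$ proves \eqref{eq:mono}.
\end{proof}

We now prove the theorem. Let first $s<\infty$. Choose $x$ and $\delta$ as in the upper bound of Section~\ref{sec:proofbound}. Then \eqref{eq:choice} and \eqref{eq:main2} give $\Delta(\bm S_n,Q_n)\to0$. Changing the signs of coordinates preserves $\mc C$ and $\gamma_d$, so we may assume that all $t_j\ge0$. Apply Lemma~\ref{lem:np} with $f_n=h_n$, $f=h$ and $\tau=s/6$. Since $-h(y)=h(-y)$, we have $\|\Pi(-h)\|=\|\Pi h\|=\vartheta$, and the claimed limit follows.

Next, $\langle h,(\,\cdot-1)_+\rangle=\phi(1)>0$, so $\vartheta>0$. As $h$ is not convex, $\vartheta<\|h\|=\sqrt6$.

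Finally let $s=\infty$. Discarding coordinates cannot increase $\rho_n(\mc C)$, and it preserves $\lambda_n\to0$ and $d=o(n^2)$. Because $\max_j\kappa_j^2/n\to0$, we can discard coordinates so that $s_n$ converges to any given $s'\in(0,\infty)$. Letting $s'\to\infty$ shows that $\rho_n(\mc C)\to1$. \qed

\begin{remark}\label{rem:theta}
To evaluate $\vartheta$, write $\mu_l=\E(y_0-Z)_+^l$ for $Z\sim\gamma_1$. Let $y_0\approx1.478$ solve $2y_0(\mu_3/\mu_2-\mu_2/\mu_1)=1$, and let $\beta=2y_0\mu_2/\mu_1-2\approx4.19$. With $u=(y_0-y)_+$, define
\[
r(y)=-u^3+3y_0u^2-\beta u.
\]
The recursion $\mu_{l+1}=y_0\mu_l+l\mu_{l-1}$ shows that $r$ is orthogonal to all affine functions. On $(-\infty,y_0)$ it has the sign pattern $-,+,-$. Subtracting from a convex $g$ its chord through the two sign changes shows that $\langle r,g\rangle\le0$.

The function $h-r$ equals $h$ on $[y_0,\infty)$ and is affine on $(-\infty,y_0]$, and its slope increases by $\beta$ at $y_0$. It is therefore convex and orthogonal to $r$. Hence $\Pi h=h-r$, and numerical evaluation gives $\vartheta^2\approx2.434$.
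\end{remark}

\subsection{Proof of Theorem~\ref{thm:lattice}}
The coordinates of $\bm S_n$ lie on a translate of $a_n\mathbb Z$, where $a_n=a/\sqrt n$. Let $\psi_n$ be the piecewise linear function that agrees with $y^2$ on this lattice. It is convex, and so is the set
\[
A_n=\Big\{\bm y:\sum_j\psi_n(y_j)\le d+da_n^2/12\Big\}.
\]
Put $z_n=da_n^2/(12\sqrt{2d})$, which converges to $z=a^2\sqrt D/(12\sqrt2)$.

We have $\psi_n(S_{nj})=S_{nj}^2$. The variables $S_{n1}^4$ are uniformly integrable, because $S_{n1}$ is asymptotically standard normal and $\E S_{n1}^4\to3$. By Lindeberg's theorem, $(\sum_jS_{nj}^2-d)/\sqrt{2d}$ is asymptotically standard normal. Hence $\P(\bm S_n\in A_n)\to\Phi(z)$.

For general $y$ we have $\psi_n(y)-y^2=a_n^2u(1-u)$, where $u\in[0,1)$ is the relative position of $y$ in its lattice cell. Under $\gamma_1$ this position is asymptotically uniform. Thus $\psi_n(Z_j)-Z_j^2$ has mean $a_n^2(1/6+o(1))$ and variance at most $a_n^4$, so that
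\[
\frac{\sum_j\psi_n(Z_j)-d}{\sqrt{2d}}=\frac{\sum_jZ_j^2-d}{\sqrt{2d}}+(2+o(1))z_n+o_{\P}(1).
\]
Therefore $\gamma_d(A_n)\to\Phi(-z)$, which proves \eqref{eq:lattice}.

If $m\ge6$ and $d=o(n^2)$, then $\lambda_n\le d/n^2\to0$ and $\eta_n\to0$. So \eqref{eq:upper} gives uniform convergence over $\Q_0(m,C)$. If $d/n^2$ does not tend to zero, apply \eqref{eq:lattice} to random signs along a subsequence. \qed

\end{document}
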